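\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ii}{\mathrm i}
\newcommand{\KD}{\mathscr K_1(\mathbb D)}

\begin{document}

\title{Approximation by Deep ReLU CNNs\\ Beyond the One-Hidden-Layer Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that deep ReLU convolutional neural networks (CNNs) on $d\times d$ inputs approximate the ReLU variation space faster than one-hidden-layer networks do.
He, Li, and Xu obtained the $L^2$ rate $N^{-1/2-3/(2d^2)}$ with $N$ parameters.
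We obtain the uniform rate $N^{-1/2-\eta_d}$, up to logarithms, with $N$ parameters and eight channels. Here, $\eta_d\ge 7/(2d^2)$ for every $d\ge2$, and $\eta_d\sim\sqrt{\ln d}/(2\pi d)$ as $d\to\infty$.
At the fixed depth $(1/2+o(1))d$, we obtain the rate $N^{-1/2-\eta_d/2}$ with $N$ channels.
The proof rests on a compression theorem, in which many Monte Carlo samples are evaluated together through one congruence modulo a prime power.
The same bounds hold for ResNet, pre-act ResNet, and MgNet.
\end{abstract}

\section{Introduction}\label{sec:intro}
Our aim is to find out whether deep ReLU CNNs can outperform one-hidden-layer ReLU neural networks (NNs) on the function class that is tailored to the latter, namely the variation space $\KD$. Throughout, the input is a $d\times d$ image with $d\ge 2$, and $D=d^2$ is its dimension.

For one hidden layer, the theory is essentially complete. Maurey's sampling argument~\cite{pisier,barron} gives the rate $N^{-1/2}$ with $N$ neurons. The sharp exponent on $\KD$ is $\frac12+\frac3{2D}$, both in $L^2$ and in the uniform norm~\cite{bach,siegelxu,siegelzonoid}.
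Approximation results for CNNs on this space have been derived by emulating such networks. For one-dimensional inputs, see~\cite{zhou,yangzhou,yangfengzhou}. For images, He, Li, and Xu~\cite{helixu} use $3\times3$ kernels, depth $\lfloor d/2\rfloor$, $N$ channels in the last layer, and $\mathcal O(d^5+Nd^2)$ parameters to reach
\begin{equation}\label{eq:old}
\|f-\widetilde f\|_{L^2(\Omega)}\lesssim N^{-\frac12-\frac3{2d^2}}\|f\|_{\KD}.
\end{equation}
Siegel's theorem~\cite{siegelzonoid} upgrades \eqref{eq:old} to the uniform norm, and later work on CNNs treats Korobov spaces~\cite{lizhang,fang}. To our knowledge, no exponent larger than the one in \eqref{eq:old} has been proved on $\KD$, in these norms and dimensions, for convolutional or fully connected ReLU networks of any depth.

On H\"older and Sobolev balls, very deep networks double the classical exponent~\cite{yarotsky,lu,siegeldeep}. Those constructions look up a local polynomial in a table. Because functions in $\KD$ have little smoothness, this yields exponents of order only $1/D$. For the closely related spectral Barron spaces of order $s$, Ma and Yang~\cite{mayang} recently proved the exponent $\frac12+\frac sD$ for deep ReLU networks. They left open whether very deep networks can do better.

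We improve \eqref{eq:old} for every $d\ge2$, and we raise the order of the gain over the Monte Carlo exponent $\frac12$ from $d^{-2}$ to $d^{-1}\sqrt{\ln d}$. Let $p_d$ be the least odd prime $p$ with $\cos(\pi/p)^D>1/D$, and set
\begin{equation}\label{eq:eta}
\gamma_d=\frac{\ln p_d}{(p_d-1)(2\ln D+2)},\qquad
\eta_d=\max\Big\{\frac7{2d^2},\,\gamma_d\Big\}.
\end{equation}
The prime number theorem gives $p_d\sim\pi d/(2\sqrt{\ln d})$, so that
\begin{equation}\label{eq:asym}
\eta_d=(1+o(1))\frac{\sqrt{\ln d}}{2\pi d}\qquad(d\to\infty).
\end{equation}
Our main result, Theorem~\ref{thm:main}, gives the uniform rate $N^{-1/2-\eta_d}(\ln N)^5$ for CNNs with eight channels and $N$ parameters. It also improves \eqref{eq:old} as a rate in the number of channels, at a depth that is independent of $N$ and asymptotically equal to the depth in~\cite{helixu}.

First, we show that a ReLU neuron, read as a function of the digits of its input, is a mixture of bounded total mass of functions that depend only on a sum modulo $p_d$. We then sample from this mixture and divide the samples into groups. The sum over a group is a small integer, so its residue modulo a power of $p_d$ determines it. This residue is given by a low-degree polynomial in the digits, and all groups share the same monomials. Thus, a whole group costs about as much as a single neuron. For small $d$, we use a localization argument instead. Finally, we realize both constructions by CNNs.

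Several ingredients come from elsewhere. Counting in groups by low-degree polynomials modulo a prime power is an idea from complexity theory~\cite{beigeltarui,chanwilliams}, and the congruence we need is Wilson's~\cite{wilson}. Our digitwise rounding of phases is akin to modulus switching in lattice cryptography~\cite{blprs}. The networks use sawtooth compositions~\cite{telgarsky}, bit extraction~\cite{bmm,yarotsky}, and shifted grids~\cite{lu,siegeldeep}.

Section~\ref{sec:compress} contains the compression theorems. Section~\ref{sec:cnn} proves the approximation theorem for classic CNNs, together with a lower bound. Section~\ref{sec:resnet} treats ResNet and MgNet, and Section~\ref{sec:concl} concludes.

\section{Compression theorems for one-hidden-layer ReLU NNs}\label{sec:compress}
In this section, we compress a network
\begin{equation}\label{eq:shallow}
f(x)=\sum_{k=1}^K\beta_k\,\sigma(\omega_k\cdot x+b_k),\qquad
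|\omega_k|=1,\quad |b_k|\le\sqrt D,\quad \sum_{k=1}^K|\beta_k|\le1,
\end{equation}
of arbitrary width $K$ on the cube $[0,1)^D$, where $\sigma(t)=\max\{0,t\}$. Note that $f$ is $1$-Lipschitz. We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $d$. Later, $C$ may also depend on the domain, the dictionary, and an integer $\kappa$. The same convention applies to the phrase ``for large $n$.''

First, let us describe the compressed form. Given an integer $m\ge1$, put
\[
h=D^{-m},\qquad \mathcal I=\{1,\dots,D\}\times\{1,\dots,m\},\qquad \mathcal Z=\{0,\dots,D-1\}^{\mathcal I}.
\]
The base-$D$ digits $z(x)\in\mathcal Z$ of a point $x\in[0,1)^D$, and the point $\bar z$ encoded by $z\in\mathcal Z$, are
\[
z(x)_{j,i}=\lfloor D^ix_j\rfloor \bmod D,\qquad \bar z_j=\sum_{i=1}^m z_{j,i}D^{-i}.
\]
Thus, $|x-\bar z|\le\sqrt D\,h$ if $z=z(x)$. A \emph{test} is an indicator function
\[
z\mapsto \mathbb I\Big[\sum_{\iota\in\mathcal I}w_\iota(z_\iota)>0\Big]
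\]
with arbitrary real functions $w_\iota$. A \emph{feature} is a product of at most $D+2$ tests. Let $\tau(t)=\operatorname{dist}(t,\Z)$. A \emph{sawtooth sum of size $n$} is a function
\begin{equation}\label{eq:saw}
F(z)=c_0+\sum_{g=1}^n c_g\,\tau\Big(\sum_{k=1}^nA_{g,k}\,\phi_k(z)\Big),
\end{equation}
where the $\phi_k$ are features, $A_{g,k}\in\R$, $|c_g|\lesssim1$ for $0\le g\le n$, and $h\ge n^{-2}$. The size can be increased by adding zero terms. We measure accuracy by
\[
E(f,F)=h+\sup_{x\in[0,1)^D}|f(x)-F(z(x))|.
\]

The starting point is that a plane wave is a multiple of an average of waves whose values are $p$-th roots of unity. The multiplier grows slowly with the frequency.

\begin{lemma}\label{lem:round}
Let $p$ be an odd prime and $\alpha=D\ln\sec(\pi/p)/\ln D$. For every $\xi\in\R^D$, there are a number $1\le \Lambda\le e^4(D^2(1+|\xi|))^\alpha$ and random maps $J_\iota:\{0,\dots,D-1\}\to\{0,\dots,p-1\}$ such that
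\begin{equation}\label{eq:round}
e^{\ii\xi\cdot\bar z}=\Lambda\,\mathbb E\,e^{2\pi\ii J(z)/p}\quad\forall z\in\mathcal Z,
\qquad\text{where}\quad J(z)=\sum_{\iota\in\mathcal I}J_\iota(z_\iota).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal P$ be the convex hull of the $p$-th roots of unity. It contains $1$ and the disk of radius $\cos(\pi/p)\ge\frac12$ about $0$. Hence, $e^{\ii\theta}\in\sec(\pi/p)\mathcal P$ for every real $\theta$. If $|\theta|\le t$, we also have
\[
e^{\ii\theta}=1+(e^{\ii\theta}-1)\in\mathcal P+2t\mathcal P=(1+2t)\mathcal P.
\]
Take $i_0=\lceil\log_D(1+|\xi|)\rceil+1$, so that $D(1+|\xi|)\le D^{i_0}\le D^2(1+|\xi|)$, and define
\[
\lambda_i=\begin{cases}\sec(\pi/p),& i\le i_0,\\ 1+2|\xi|D^{1-i},& i>i_0.\end{cases}
\]
Then $\exp(\ii\xi_jvD^{-i})\in\lambda_i\mathcal P$ for every digit $v$. We can therefore choose independent random variables $J_{j,i}(v)\in\{0,\dots,p-1\}$ with
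\[
\exp(\ii\xi_jvD^{-i})=\lambda_i\,\mathbb E\exp(2\pi\ii J_{j,i}(v)/p).
\]
Setting $v=z_{j,i}$ and multiplying over $(j,i)$ gives \eqref{eq:round} with $\Lambda=\prod_{i=1}^m\lambda_i^D$. Since $\sum_{i>i_0}2|\xi|D^{1-i}\le4/D$, we have $\Lambda\le e^4\sec(\pi/p)^{Di_0}=e^4D^{\alpha i_0}$.
\end{proof}

Next, a periodic function of $J(z)$ has low degree modulo a power of $p$. This follows from Wilson's lemma~\cite{wilson}, and we include the short proof.

\begin{lemma}\label{lem:cong}
Let $p$ be prime, $r\ge1$ an integer, and $\psi:\Z\to\Z$ a $p$-periodic function. Let $J(z)=\sum_\iota J_\iota(z_\iota)$, where the $J_\iota$ take nonnegative integer values. Then $\psi(J(z))$ is congruent modulo $p^r$ to a sum of integer-valued functions, each of which depends on at most $r(p-1)$ digits of $z$.
\end{lemma}

\begin{proof}
Write $\nabla\psi(t)=\psi(t+1)-\psi(t)$. On $p$-periodic functions, $(1+\nabla)^p$ is the identity. As $p$ divides $\binom pl$ for $0<l<p$, this gives $\nabla^p=p\nabla U(\nabla)$ for a polynomial $U$ with integer coefficients. By induction, $\nabla^{1+r(p-1)}=p^r\nabla U(\nabla)^r$. Newton's formula now shows, for integers $t\ge0$, that
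\[
\psi(t)=\sum_{l\ge0}\nabla^l\psi(0)\binom tl\equiv\sum_{l=0}^{r(p-1)}\nabla^l\psi(0)\binom tl\pmod{p^r}.
\]
Finally, Vandermonde's identity gives
\[
\binom{J(z)}l=\sum_{\sum_\iota l_\iota=l}\ \prod_{\iota\in\mathcal I}\binom{J_\iota(z_\iota)}{l_\iota},
\]
and each product depends on at most $l$ digits.
\end{proof}

We now combine the two lemmas. From here on, $p=p_d$. By the definition of $p_d$, the exponent $\alpha$ in Lemma~\ref{lem:round} satisfies $\alpha<1$.

\begin{theorem}\label{thm:arith}
Let $d\ge5$. Let $f$ be $1$-Lipschitz on $[0,1)^D$, and assume that on this cube
\begin{equation}\label{eq:cos}
f(x)=\int\cos(\xi\cdot x+\theta)\,d\nu(\xi,\theta),\qquad \nu\ge0,\qquad\int(1+|\xi|)^\alpha\,d\nu\lesssim1.
\end{equation}
Then, for large $n$, there is a sawtooth sum $F$ of size $2n$ with
\[
E(f,F)\lesssim n^{-\frac12-\gamma_d}\ln n.
\]
Every network \eqref{eq:shallow} satisfies these assumptions.
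\end{theorem}

\begin{proof}
Take $m=\lfloor\log_Dn\rfloor$, so that $1/n\le h\le D/n$ and $|\mathcal Z|\le n^D$. Set
\[
\lambda=2\ln D+2,\qquad r=\Big\lfloor\frac{\ln n}{(p-1)\lambda}\Big\rfloor,\qquad \Delta=r(p-1),\qquad q=p^r.
\]
Then $n^{\gamma_d}/p\le q\le n^{\gamma_d}$ and $\gamma_d<\frac12$. For large $n$, we have $1\le\Delta\le Dm=|\mathcal I|$.

\paragraph{A mixture of indicators.}
Let $\mathcal X$ be the finite set of functions $\chi(z)=\psi(J(z))$, where $\psi:\Z\to\{0,1\}$ is $p$-periodic and the $J_\iota$ take values in $\{0,\dots,p-1\}$. Let $\mathcal C\subset\R^{\mathcal Z}$ be the convex hull of $\{2\chi-1:\chi\in\mathcal X\}$. This set is compact and symmetric.

A $p$-periodic function $\Z\to[-1,1]$, such as $t\mapsto\cos(2\pi t/p+\theta)$, is a convex combination of $p$-periodic functions with values $\pm1$. Thus, Lemma~\ref{lem:round} shows that $z\mapsto\cos(\xi\cdot\bar z+\theta)$ lies in $e^4(D^2(1+|\xi|))^\alpha\mathcal C$. Integrating against $\nu$, we find $0<V\lesssim1$ and a random $\chi\in\mathcal X$ such that
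\begin{equation}\label{eq:mix}
f(\bar z)=V(2\mu(z)-1),\qquad \mu(z)=\mathbb E\chi(z),\qquad\forall z\in\mathcal Z.
\end{equation}

\paragraph{The features.}
For each set $S\subset\mathcal I$ of size $\Delta$ and each choice of digits $(v_\iota)_{\iota\in S}$, consider the indicator that $z_\iota=v_\iota$ for all $\iota\in S$. It is a test, since it asks whether the number of matching digits exceeds $\Delta-\frac12$.

Put $M=D\ln n/\ln D\ge|\mathcal I|$. The function $t\mapsto(eDM/t)^t$ increases on $(0,DM]$, and $\Delta\le\ln n/\lambda\le DM$. Hence, the number of these features is
\[
\binom{|\mathcal I|}{\Delta}D^\Delta\le\Big(\frac{eDM}\Delta\Big)^\Delta
\le\Big(\frac{eD^2\lambda}{\ln D}\Big)^{\ln n/\lambda}\le(e^2D^2)^{\ln n/\lambda}=n.
\]
Here, we used $\lambda\le e\ln D$, which holds for $D\ge17$.

Let $\mathcal L$ be the set of integer linear combinations of these features. It contains every integer-valued function of at most $\Delta$ digits. By Lemma~\ref{lem:cong}, every $\chi\in\mathcal X$ is congruent modulo $q$ to an element of $\mathcal L$.

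\paragraph{Sampling in groups.}
Set
\[
H=\ln\big(2(n+2)|\mathcal Z|\big),\qquad w=\lfloor q/4\rfloor,\qquad s=\lfloor w^2/(4H)\rfloor.
\]
For large $n$, we have $H\lesssim\ln n$, $1\le s\le n$, and $s\gtrsim q^2/\ln n$. Draw independent copies $\chi_{g,l}$ of $\chi$ for $0\le g\le n$ and $1\le l\le s$, and define
\[
X_g=\sum_{l=1}^s\chi_{g,l},\qquad \widehat\mu=\frac1{ns}\sum_{g=1}^nX_g.
\]
By Hoeffding's inequality, each of the $(n+2)|\mathcal Z|$ estimates
\begin{equation}\label{eq:hoeff}
|X_g(z)-s\mu(z)|\le\sqrt{sH}\quad(0\le g\le n),\qquad|\widehat\mu(z)-\mu(z)|\le\sqrt{\frac H{ns}}
\end{equation}
fails with probability at most $2e^{-2H}$. These probabilities sum to at most $e^{-H}<1$, so we can fix a sample for which all the estimates hold.

\paragraph{One sawtooth for each group.}
Since $2\sqrt{sH}\le w$, the function $Y_g=X_g-X_0+w$ takes integer values in $[0,q/2]$. It is congruent modulo $q$ to some $P_g\in\mathcal L$. These two facts imply the exact identity
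\[
Y_g=q\,\tau(P_g/q).
\]
In the same way, $\chi_{0,l}=q\,\tau(P_{0,l}/q)$ for some $P_{0,l}\in\mathcal L$. Therefore,
\[
\widehat\mu=\frac q{ns}\sum_{g=1}^n\tau(P_g/q)+\frac qs\sum_{l=1}^s\tau(P_{0,l}/q)-\frac ws.
\]
As $q/s\lesssim1$, the function $F=V(2\widehat\mu-1)$ is a sawtooth sum of size $2n$. By \eqref{eq:mix}, \eqref{eq:hoeff}, and the Lipschitz condition,
\[
E(f,F)\lesssim h+\sqrt{\frac H{ns}}\lesssim\frac1n+\frac{\ln n}{q\sqrt n}\lesssim n^{-\frac12-\gamma_d}\ln n.
\]

\paragraph{ReLU networks.}
It remains to check \eqref{eq:cos} for \eqref{eq:shallow}; this kind of embedding is known, see~\cite{wu}. With $T=2\sqrt D$, we have $|\omega_k\cdot x+b_k|\le T$ on the cube. Moreover, $\sigma(t)=\frac12(|t|+|t+T|-T)$ for $|t|\le T$, and
\[
|t|=T-\frac{8T}{\pi^2}\sum_{l=1,3,5,\dots}\frac1{l^2}\cos\frac{\pi lt}{2T}\qquad(|t|\le2T).
\]
Substitute these formulas into \eqref{eq:shallow} and absorb the signs into the phases. This gives \eqref{eq:cos}, because $\sum_ll^{\alpha-2}<\infty$.
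\end{proof}

Thus, $2n$ sawtooth functions evaluate an average of about $n^{1+2\gamma_d}$ samples. When $d$ is small, it is better to let the features select one of many local networks. For this, we recall two results.

\begin{theorem}[\cite{siegelzonoid}]\label{thm:siegel}
Let $u(y)=\sum_k\beta_k\sigma(\omega_k\cdot y+b_k)$ be a finite sum with $|\omega_k|=1$, $|b_k|\le1$, and $\sum_k|\beta_k|\le1$. For every $n\ge1$, there is a sum $u_n$ of the same kind with at most $n$ terms such that $|u-u_n|\lesssim n^{-\frac12-\frac3{2D}}$ on the unit ball of $\R^D$.
\end{theorem}

\begin{theorem}[Cutting lemma, \cite{chazelle,matousek}]\label{thm:cut}
Given $K'$ hyperplanes in $\R^D$ and $1<r<K'$, one can cover $\R^D$ by $\lesssim r^D$ polyhedra with disjoint interiors such that each polyhedron is an intersection of at most $D+1$ closed half-spaces and each interior meets at most $K'/r$ of the hyperplanes.
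\end{theorem}

\begin{theorem}\label{thm:local}
Let $d\ge2$, and let $f$ be as in \eqref{eq:shallow}. For large $n$, there is a sawtooth sum $F$ of size $\lesssim n\ln n$ with $E(f,F)\lesssim n^{-\frac12-\frac7{2D}}$.
\end{theorem}

\begin{proof}
By splitting terms and adding zero terms, we may assume that $K\ge n$ and $|\beta_k|\le2/K$. Consider the hyperplanes $\omega_k\cdot x+b_k=0$ together with the hyperplanes $x_j=l/K$ for $1\le j\le D$ and $1\le l\le K$. After an arbitrarily small change of the $b_k$, these $(D+1)K$ hyperplanes are distinct. Apply Theorem~\ref{thm:cut} with $r=n^{1/D}$, and call the interiors of the resulting $\lesssim n$ polyhedra cells.

Let $T$ be a cell for which the convex set $T'=T\cap[0,1)^D$ is nonempty, and fix $x_T\in T'$. The projection of $T'$ on a coordinate axis contains at most $(D+1)K/r$ of the points $l/K$. Its length is thus at most $(D+2)/r$, and $T'$ lies in the ball of radius $\rho=\sqrt D(D+2)/r$ about $x_T$.

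A neuron whose hyperplane misses $T'$ is affine on $T'$. The remaining neurons have total weight $\sum|\beta_k|\le2(D+1)/r$, and each satisfies
\[
\sigma(\omega_k\cdot x+b_k)=\rho\,\sigma(\omega_k\cdot y+b_k'),\qquad y=(x-x_T)/\rho,\quad|b_k'|\le1.
\]
Apply Theorem~\ref{thm:siegel} to their sum, and use $\sigma(t)=(t+|t|)/2$. We obtain affine functions $u_{T,0},\dots,u_{T,2n}$, bounded on the cube by a common constant $C\lesssim1$, such that on $T'$
\begin{equation}\label{eq:local}
\Big|f-u_{T,0}-\sum_{g=1}^n|u_{T,g}|+\sum_{g=n+1}^{2n}|u_{T,g}|\Big|\lesssim r^{-2}n^{-\frac12-\frac3{2D}}=n^{-\frac12-\frac7{2D}}.
\end{equation}

Take $m=\lfloor2\log_Dn\rfloor$, so that $n^{-2}\le h\le Dn^{-2}$. Choose $y_0\in(0,h)^D$ such that none of the finitely many points $\bar z+y_0$ lies on the boundary of a polyhedron, and put
\[
U_g(z)=\sum_T\mathbb I[\bar z+y_0\in T]\;u_{T,g}(\bar z+y_0).
\]
The functions $\mathbb I[\bar z+y_0\in T]\,\mathbb I[z_\iota=v]$ are features, and there are $\lesssim n\ln n$ of them. Their span contains the constants and every $U_g$. Since $|t|=4C\tau(t/(4C))$ for $|t|\le2C$, the function
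\[
F=-C+|U_0+C|+\sum_{g=1}^n|U_g|-\sum_{g=n+1}^{2n}|U_g|
\]
is a sawtooth sum of size $\lesssim n\ln n$. The error bound follows from \eqref{eq:local} and the Lipschitz condition, as $\frac12+\frac7{2D}\le\frac{11}8<2$.
\end{proof}

For $2\le d\le4$, we have $\gamma_d\le\frac{\ln3}{2(2\ln4+2)}<\frac7{32}$, and so $\eta_d=7/(2d^2)$. Theorems~\ref{thm:arith} and~\ref{thm:local} therefore combine as follows.

\begin{corollary}\label{cor:compress}
Let $d\ge2$, and let $f$ be as in \eqref{eq:shallow}. For large $n$, there is a sawtooth sum $F$ of size $n$ with $E(f,F)\lesssim n^{-\frac12-\eta_d}(\ln n)^2$.
\end{corollary}

\section{Approximation theorem for classic CNNs}\label{sec:cnn}
In this section, we realize sawtooth sums by CNNs and deduce the main theorem. We use the architecture of~\cite{helixu}:
\begin{equation}\label{eq:cnn}
\begin{cases}
f^\ell(x)=\sigma\big(K^\ell\ast f^{\ell-1}(x)+b^\ell\bm1\big),&\ell=1,\dots,L,\\
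\widetilde f(x)=a\cdot\mathcal V\big(f^L(x)\big).
\end{cases}
\end{equation}
Here, $f^0(x)=x\in\R^{d\times d}$, and $f^\ell(x)\in\R^{N_\ell\times d\times d}$ has $N_\ell$ channels. The bias $b^\ell\bm1$ is constant on each channel, and $\mathcal V$ lists the entries of a tensor as a vector. The kernel $K^\ell\in\R^{N_{\ell-1}\times N_\ell\times3\times3}$ acts by
\[
[K\ast X]_{c',u}=\sum_c\ \sum_{v\in\{-1,0,1\}^2}[K]_{c,c',v}[X]_{c,u+v},\qquad u\in\{1,\dots,d\}^2,
\]
with constant or periodic padding. The number of parameters, zeros included, is $\sum_\ell(9N_{\ell-1}+1)N_\ell+N_Ld^2$.

We identify $\R^{d\times d}$ with $\R^D$ and let $o=(\lceil d/2\rceil,\lceil d/2\rceil)$ be the central pixel. A kernel with a single entry $1$ shifts a nonnegative channel by at most one step. Hence, $\lfloor d/2\rfloor$ layers can move any given pixel to $o$ along a path inside the image.

Digits are discontinuous, so a network can compute them only away from the grid. Put $\delta=1/(4(D+1))$, and call $x\in[0,1)^D$ \emph{regular} if $\tau(x_j/h)\ge\delta$ for all $j$. The next lemma shows that accuracy at regular points is enough.

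\begin{lemma}\label{lem:repair}
Let $f$ be $1$-Lipschitz and $\widehat F$ bounded on $[0,1)^D$, with $|\widehat F-f|\le\varepsilon$ at all regular points. Let $\Gamma\ge\sup|\widehat F|+\sup|f|$, and define
\[
\Pi(x)=\sum_{j=1}^D\sigma\Big(2-\frac{\tau(x_j/h)}\delta\Big),\qquad x^t=x+\frac{th}{D+1}(1,\dots,1),
\]
\begin{equation}\label{eq:G}
G(x)=\max_{t=0,\dots,D}\big(\widehat F(x^t)-\Gamma\,\Pi(x^t)\big).
\end{equation}
Then $|G-f|\le\varepsilon+\sqrt D\,h$ on $[0,\frac12]^D$.
\end{lemma}

\begin{proof}
All $x^t$ lie in $[0,1)^D$, within distance $\sqrt D\,h$ of $x$. If $x^t$ is not regular, then $\Pi(x^t)\ge1$. Thus, every term of the maximum is at most $f(x^t)+\varepsilon$.

For fixed $j$, the numbers $x_j^t/h$ are $4\delta$ apart modulo $1$, so at most one $t$ has $\tau(x^t_j/h)<2\delta$. As there are $D$ coordinates and $D+1$ shifts, some $x^t$ is regular with $\Pi(x^t)=0$. The corresponding term is at least $f(x^t)-\varepsilon$.
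\end{proof}

Next, we build continuous versions of the features. Let $\vartheta(t)=\sigma(t)-\sigma(t-1)$ and
\[
I_{j,i,v}(x)=\vartheta\bigg(\frac1{\delta h}\Big[\frac1{2D}-\tau\Big(D^{i-1}x_j-\frac{v+1/2}D\Big)\Big]\bigg).
\]
We have $z(x)_{j,i}=v$ exactly when the fractional part of $D^{i-1}x_j$ lies in $[\frac vD,\frac{v+1}D)$. If it does not, the square bracket is nonpositive. If it does, the bracket is its distance to the nearer endpoint, which is at least $\delta h$ for regular $x$. Therefore, $I_{\iota,v}(x)=\mathbb I[z(x)_\iota=v]$ at regular points.

Since $\mathcal Z$ is finite, we can scale each test so that the positive values of $\sum_\iota w_\iota(z_\iota)$ are at least $1$. If $\phi$ is the product of $t$ tests with weights $w^1,\dots,w^t$, set
\begin{equation}\label{eq:phihat}
\widehat\phi(x)=\sigma\bigg(1-t+\sum_{l=1}^t\vartheta\Big(\sum_{\iota,v}w^l_\iota(v)I_{\iota,v}(x)\Big)\bigg).
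\end{equation}
Then $0\le\widehat\phi\le1$ everywhere, and $\widehat\phi(x)=\phi(z(x))$ at regular points.

Finally, for every positive integer $t$,
\begin{equation}\label{eq:tent}
\tau(t\,\tau(u))=\tau(tu).
\end{equation}
Consequently, for $u\in[0,t^\kappa]$, we obtain $\tau(u)$ by applying the map $v\mapsto\tau(tv)$ to $u/t^\kappa$ a total of $\kappa$ times. On $[0,1]$, this map is a linear combination of $2t$ ReLUs. An integer shift extends the construction to any interval of length at most $t^\kappa-1$.

We can now connect sawtooth sums with CNNs in two ways. In both of the following lemmas, $f$ is $1$-Lipschitz on $[0,1)^D$, and $F$ is a sawtooth sum \eqref{eq:saw} of size $n\ge2$. Since features are integer-valued, we may assume that $0\le A_{g,k}<1$.

\begin{lemma}\label{lem:wide}
For every integer $\kappa\ge1$, there is a CNN \eqref{eq:cnn} of depth
\begin{equation}\label{eq:depth}
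L_\kappa=\lfloor d/2\rfloor+\kappa+\lceil\log_2(d^2+1)\rceil+5
\end{equation}
with $\lesssim n^{1+1/\kappa}$ channels per layer such that $|f-\widetilde f|\lesssim E(f,F)$ on $[0,\frac12]^D$.
\end{lemma}

\begin{proof}
Let $\widehat F$ be \eqref{eq:saw} with $\widehat\phi_k$ in place of $\phi_k$. By Lemma~\ref{lem:repair}, it suffices to compute $G$.

The first $\lfloor d/2\rfloor$ layers use $D$ channels to move all pixels to $o$. From then on, we use kernels supported at their central entry, so that the CNN acts at $o$ as a fully connected network. We treat the $D+1$ shifts in parallel.
\begin{enumerate}
\item Two layers compute the values of $\tau$ in $I_{\iota,v}$ and $\Pi$. There are $\lesssim\ln n$ such values, and each argument ranges over an interval of length at most $n^2$. This takes $\lesssim n\ln n$ channels.
\item Three layers with $\lesssim n$ channels compute, in turn, $I_{\iota,v}$ and $\Pi$, the inner terms of \eqref{eq:phihat}, and the $\widehat\phi_k$.
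\item The next $\kappa$ layers apply $\tau$ to the $n$ numbers $\sum_kA_{g,k}\widehat\phi_k\in[0,n]$. Each number takes $\lesssim n^{1/\kappa}$ channels.
\item The last $\lceil\log_2(D+1)\rceil$ layers take the maximum, using $\max\{u,v\}=\sigma(u-v)+\sigma(v)-\sigma(-v)$.
\end{enumerate}
The nonnegative values of $\Pi$ are copied forward until they are needed. We also include in the last layer a channel equal to $1$. The vector $a$ is supported at $o$.
\end{proof}

\begin{lemma}\label{lem:narrow}
There is a CNN \eqref{eq:cnn} of depth $\lesssim n(\ln n)^2$ with eight channels per layer such that $|f-\widetilde f|\lesssim E(f,F)$ on $[0,\frac12]^D$.
\end{lemma}

\begin{proof}
We store each column of $A$ in a single weight. Let $Q=n^4$, let $A'_{g,k}$ be $A_{g,k}$ rounded down to a multiple of $1/Q$, and define
\[
Z_k=\sum_{g=1}^nQ^{1-g}A'_{g,k},\qquad Z(x)=\sum_{k=1}^nZ_k\widehat\phi_k(x)\in[0,2n],
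\]
\[
\widehat F(x)=c_0+\sum_{g=1}^nc_g\,\tau\big(Q^{g-1}Z(x)\big).
\]
Let $x$ be regular. Then $u_g=\sum_kA'_{g,k}\phi_k(z(x))$ is a multiple of $1/Q$ in $[0,n]$, and
\[
Q^{g-1}Z(x)=\sum_{g'<g}Q^{g-g'}u_{g'}+u_g+\sum_{g'>g}Q^{g-g'}u_{g'}.
\]
The first sum is an integer, and the last is at most $2n/Q$. Rounding changed $u_g$ by at most $n/Q$. Thus, $|\widehat F(x)-F(z(x))|\lesssim n^2/Q\le h$. By Lemma~\ref{lem:repair}, it again suffices to compute $G$, now for this $\widehat F$.

\paragraph{A program with six registers.}
An \emph{instruction} overwrites one of six real registers $r_1,\dots,r_6$ by $u$ or $\sigma(u)$, where $u$ is an affine function of the registers and of one pixel. With $r_6$ as scratch space, a bounded number of instructions can apply $\vartheta$ or $|\cdot|$ to a register, or take the maximum of two registers. Moreover,
\[
\tau(2v)=\tfrac12-\big||2v-1|-\tfrac12\big|\qquad(0\le v\le1).
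\]
By \eqref{eq:tent}, we can thus apply $\tau$, on an interval of length at most $n^4$, with $\lesssim\ln n$ instructions.

We process the shifts $x^t$ one at a time and keep the running maximum in $r_1$. For a given shift, we compute each $I_{\iota,v}$ in $r_5$ whenever it is needed. We accumulate the inner sum of \eqref{eq:phihat} in $r_4$, the outer sum in $r_3$, and $Z$ in $r_2$. Each feature costs $\lesssim(\ln n)^2$ instructions.

Then we replace $r_2$ by $\tau(r_2)$ and repeatedly by $\tau(Qr_2)$. By \eqref{eq:tent}, this produces $\tau(Q^{g-1}Z)$ for $g=1,\dots,n$ in turn, and we accumulate $\widehat F$ in $r_3$. We subtract $\Gamma\Pi$ term by term, using $r_5$, and update $r_1$. In total, a fixed sequence of $\lesssim n(\ln n)^2$ instructions computes $G$.

\paragraph{From the program to a CNN.}
All register values are bounded in absolute value on $[0,\frac12]^D$, say by $B$. Channel $1$ keeps the image, channel $2$ is a movable copy, and channel $2+l$ holds $r_l+B\ge0$ at $o$.

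For each instruction, one layer copies channel $1$ into channel $2$. At most $\lfloor d/2\rfloor$ layers then move the required pixel to $o$. At most two more layers, with kernels supported at their central entry, produce $u+B$ or $\sigma(u)+B$ in the target channel. The other channels are copied unchanged. A final layer sets channel $2$ to the constant $1$, so that a vector $a$ supported at $o$ can read $r_1+B$ and subtract $B$.
\end{proof}

\begin{remark}\label{rem:pad}
In both constructions, the last layer contains a channel equal to $1$. Moreover, the output is unchanged if the padded entries in any layer are replaced by arbitrary numbers.
\end{remark}

To state the main theorem, let $\Omega\subset\R^{d\times d}$ be a bounded domain, fix $b_0>\sup_{x\in\Omega}|x|$, and let
\[
\mathbb D=\{\sigma(\omega\cdot x+b):|\omega|=1,\ |b|\le b_0\}.
\]
This is the normalized dictionary of~\cite{siegelxu}, on which \eqref{eq:old} is based. Let $B_1(\mathbb D)$ be the closed convex hull of $\pm\mathbb D$, and put $\|f\|_{\KD}=\inf\{c>0:f\in cB_1(\mathbb D)\}$. Since $\mathbb D$ is compact in $C(\overline\Omega)$, the uniform closure and the $L^2$ closure agree.

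\begin{theorem}\label{thm:main}
Let $d\ge2$, let $\eta_d$ be given by \eqref{eq:eta}, and assume that $\|f\|_{\KD}<\infty$. The following statements hold for large $N$, with constant or periodic padding.
\begin{enumerate}
\item[(a)] There is a CNN \eqref{eq:cnn} with eight channels per layer and at most $N$ parameters such that
\[
\|f-\widetilde f\|_{L^\infty(\Omega)}\lesssim N^{-\frac12-\eta_d}(\ln N)^5\,\|f\|_{\KD}.
\]
\item[(b)] For each fixed integer $\kappa\ge1$, there is a CNN \eqref{eq:cnn} with the depth $L_\kappa$ in \eqref{eq:depth} and $N$ channels per layer such that
\[
\|f-\widetilde f\|_{L^\infty(\Omega)}\lesssim N^{-\frac\kappa{\kappa+1}\left(\frac12+\eta_d\right)}(\ln N)^2\,\|f\|_{\KD}.
\]
For $\kappa=\lceil1/\eta_d\rceil+1$, the exponent is at least $\frac12+\frac{\eta_d}2>\frac12+\frac3{2d^2}$, and the depth is $(\frac12+o(1))d$ as $d\to\infty$.
\end{enumerate}
Neither the architectures nor the threshold for $N$ depend on $f$.
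\end{theorem}

\begin{proof}
By homogeneity and density, we may assume that $f$ is a finite combination of elements of $\mathbb D$ with total weight at most $1$. The map $x'=x/(4b_0)+\frac14(1,\dots,1)$ sends $\Omega$ into $[0,\frac12]^D$, and $f/(4b_0)$ has the form \eqref{eq:shallow} in the variable $x'$. By Remark~\ref{rem:pad}, this change of variable can be absorbed into the first layer. Let $F$ be the sawtooth sum of size $n$ given by Corollary~\ref{cor:compress}.

For (a), a CNN with eight channels and depth $L$ has at most $584L+8d^2$ parameters. We can therefore apply Lemma~\ref{lem:narrow} with $n$ of order $N/(\ln N)^2$. The resulting power of $\ln N$ is $2+2(\frac12+\eta_d)<5$.

For (b), apply Lemma~\ref{lem:wide} with $n$ of order $N^{\kappa/(\kappa+1)}$. If $\kappa=\lceil1/\eta_d\rceil+1$, then $(\frac12+\eta_d)/(\kappa+1)\le\eta_d/2$. Also, $\eta_d/2\ge7/(4d^2)$, and $\kappa=o(d)$ by \eqref{eq:asym}.

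Adding identity layers in (a) and zero channels in (b) makes the architectures independent of $f$.
\end{proof}

The following table compares the gain over the exponent $\frac12$ in \eqref{eq:old} with the gain in Theorem~\ref{thm:main}(a). The last two columns correspond to the image sizes of CIFAR and ImageNet, for which $p_{32}=29$ and $p_{224}=157$.
\begin{center}
\begin{tabular}{c|cccc}
$d$&$2$&$8$&$32$&$224$\\\hline
$3/(2d^2)$&$0.375$&$0.0234$&$0.00146$&$0.0000299$\\
$\eta_d$&$0.875$&$0.0547$&$0.00758$&$0.00137$
\end{tabular}
\end{center}
These are asymptotic exponents. The threshold for $N$ grows rapidly with $d$, and we make no claim about networks of practical size.

The argument also applies to Barron's original class~\cite{barron}.

\begin{corollary}\label{cor:barron}
Let $d\ge5$, and let $f(x)=\int e^{\ii\xi\cdot x}\widehat f(\xi)\,d\xi$ be real-valued with $C_f=\int(1+|\xi|)|\widehat f(\xi)|\,d\xi<\infty$. Then the two error bounds of Theorem~\ref{thm:main} hold with $\gamma_d$ and $C_f$ in place of $\eta_d$ and $\|f\|_{\KD}$.
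\end{corollary}

\begin{proof}
After the same change of variable and division by a constant multiple of $C_f$, the function is $1$-Lipschitz. It satisfies \eqref{eq:cos} because $\alpha<1$. Now use Theorem~\ref{thm:arith} in place of Corollary~\ref{cor:compress}.
\end{proof}

For large $d$, the exponent $\frac12+\gamma_d$ exceeds the exponent $\frac12+\frac1D$ obtained for this class in~\cite{mayang}. Very deep networks thus do improve on that rate, although we do not reach the doubled exponent asked about there.

In Theorem~\ref{thm:main}(a), the depth grows with $N$, and each weight $Z_k$ carries about $n\log n$ bits. In part (b), the depth is fixed, but there are about $N^2$ weights. Neither statement conflicts with the entropy bounds on approximation per stored bit~\cite{siegelxu,maoxu}. The next theorem shows that one of these two costs must be paid. Its proof is a standard comparison of entropy with pseudo-dimension; compare~\cite{yangzhou,mayang}.

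\begin{theorem}\label{thm:lower}
Let $\Omega$ be the unit ball, let $N$ be large, and let $L\le N$. Suppose that every $f\in B_1(\mathbb D)$ is within $\varepsilon$ in $L^2(\Omega)$ of a CNN \eqref{eq:cnn} with depth at most $L$ and at most $N$ parameters. Then
\[
\varepsilon\gtrsim\big(NL(\ln N)^2\big)^{-\frac12-\frac3{2d^2}}.
\]
\end{theorem}

\begin{proof}
As $\sum_\ell N_\ell\le N$, there are at most $2^N$ architectures. Each is contained in a feedforward ReLU architecture with $\lesssim N$ weights and at most $L+1$ layers. Its pseudo-dimension is therefore $\lesssim NL\ln N$~\cite{bhlm}. Truncating the outputs to $[-2b_0,2b_0]$ increases neither the error nor the pseudo-dimension.

A uniformly bounded class of pseudo-dimension $P\ge1$ has an $N^{-4}$-net in $L^2(\Omega)$ whose cardinality has logarithm $\lesssim P\ln N$~\cite{haussler}. Thus, $B_1(\mathbb D)$ is covered by $2^M$ balls of radius $\varepsilon+N^{-4}$, where $M\lesssim NL(\ln N)^2$. By~\cite{siegelxu}, the radius of any such cover is $\gtrsim M^{-\frac12-\frac3{2D}}$. Since $L\le N$ and $D\ge4$, the term $N^{-4}$ is negligible.
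\end{proof}

At bounded depth, the exponent in \eqref{eq:old} is therefore optimal per parameter. Without a depth restriction, the optimal exponent lies between $\frac12+\eta_d$ and $1+\frac3{d^2}$.

\section{Approximation rates of ResNet and MgNet}\label{sec:resnet}
In this section, we transfer Theorem~\ref{thm:main} to the versions of ResNet~\cite{resnet}, pre-act ResNet~\cite{preact}, and MgNet~\cite{mgnet} studied in~\cite{helixu}. Their blocks are, respectively,
\begin{align*}
y^\ell&=\sigma\big(R^\ell\ast y^{\ell-1}+B^\ell\ast\sigma(A^\ell\ast y^{\ell-1}+u^\ell\bm1)+v^\ell\bm1\big),\\
y^\ell&=R^\ell\ast y^{\ell-1}+\sigma\big(B^\ell\ast\sigma(A^\ell\ast y^{\ell-1}+u^\ell\bm1)+v^\ell\bm1\big),\\
y^\ell&=R^\ell\ast y^{\ell-1}+\sigma\big(B^\ell\ast\sigma(\theta^\ell\ast x-A^\ell\ast y^{\ell-1}+u^\ell\bm1)+v^\ell\bm1\big).
\end{align*}
In each case, $y^0=x$, and the output is $a\cdot\mathcal V(y^L)$. The kernels $A^\ell$, $B^\ell$, and $\theta^\ell$ have size $3\times3$. The $1\times1$ kernels $R^\ell$ are prescribed in advance.

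\begin{theorem}\label{thm:resnet}
For arbitrary prescribed kernels $R^\ell$, both parts of Theorem~\ref{thm:main} hold for each of the three architectures, with blocks in place of layers. The inner layer of a block has at most $16$ channels in (a) and at most $2N$ channels in (b).
\end{theorem}

\begin{proof}
Let $K^\ell$, $b^\ell$, and $a$ belong to the CNN of Theorem~\ref{thm:main}. As in~\cite{helixu}, we cancel the skip connection inside the block.

Put $t_0=0$. Given $t_{\ell-1}$, let $\widetilde b^\ell$ be obtained from $b^\ell$ by subtracting, in each output channel, $t_{\ell-1}$ times the sum of the corresponding entries of $K^\ell$. Choose $t'$ such that $y^{\ell-1}+t'\ge0$ on $\Omega$, and choose $A^\ell$ and $u^\ell$ so that the inner layer is
\[
\big(\sigma(K^\ell\ast y^{\ell-1}+\widetilde b^\ell\bm1),\ y^{\ell-1}+t'\big).
\]
Take $B^\ell=(I,-R^\ell)$, supported at the central entry. For any $t_\ell\ge0$, we can choose $v^\ell$ so that applying $B^\ell$ and adding $v^\ell\bm1$ gives
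\[
\sigma(K^\ell\ast y^{\ell-1}+\widetilde b^\ell\bm1)-R^\ell\ast y^{\ell-1}+t_\ell.
\]
Take $t_\ell$ so large that this tensor is nonnegative on $\Omega$. Then both the ResNet block and the pre-act ResNet block yield
\[
y^\ell=\sigma(K^\ell\ast y^{\ell-1}+\widetilde b^\ell\bm1)+t_\ell.
\]
The MgNet block yields the same if we set $\theta^\ell=0$ and change the sign of $A^\ell$.

Thus, $y^\ell-t_\ell$ obeys the recursion \eqref{eq:cnn}, possibly with different padded entries. By Remark~\ref{rem:pad}, $a\cdot\mathcal V(y^L)$ differs from $\widetilde f$ by a constant. One channel of $y^L$ equals $1+t_L>0$, so changing one entry of $a$ removes this constant. The number of parameters grows by a bounded factor, which is absorbed by rescaling $N$ in (a).
\end{proof}

\section{Conclusion}\label{sec:concl}
We proved that deep ReLU CNNs can compress one-hidden-layer ReLU NNs, in addition to representing them. On $\KD$, this gives the uniform exponent $\frac12+\eta_d$ per parameter with eight channels, and the exponent $\frac12+\frac{\eta_d}2$ per channel at depth $(\frac12+o(1))d$. Both exceed $\frac12+\frac3{2d^2}$ for every $d\ge2$, and both carry over to ResNet, pre-act ResNet, and MgNet.

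We have not determined the optimal exponent. In particular, it remains open whether the gain over $\frac12$ can be bounded below independently of $d$. In our argument, the gain is limited by the size of the prime $p_d$, which must be of order $d/\sqrt{\ln d}$ to keep the mass of the mixture bounded.

\end{document}
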